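\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\GOI}{{\sc goi}}
\newcommand{\PM}{{\sc pm}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\hp}{\mathcal{H}}
\newcommand{\tM}{{\widetilde M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\pd}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\step}[2]{\medskip\noindent{\sc Step~#1}: {\em #2.}}
\newcommand{\result}[1]{\medskip\noindent{\bf #1. }}

\begin{document}

\begin{center}
\LARGE A lower bound for geodesic models of geometric--optical illusions, and a stable form of Beltrami's theorem
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
In the model of Ehm and Wackermann, a target curve is a geodesic of a ``base'' geometry, and its percept is a shortest path in a metric perturbed, with strength $\alpha$, by a context of curves. Over the Euclidean plane a context of parallel lines distorts nothing. We show that over a curved base geometry no context comes close to this, however fine its pattern. Distortion is measured by the root mean square angle $\Theta$ between target and percept at a common endpoint, the endpoints ranging over a convex region. If the base geometry is not flat there, then $\Theta\ge c\,\alpha$ for all $C^2$ contexts and all $0<\alpha\le1$. For a disc of radius $R\le1$ in the Poincar\'e model, the infimum of $\Theta$ has the exact order $\alpha R^2$. The lower bounds follow from a stability theorem valid in every dimension $n\ge2$: a $C^2$ Riemannian metric within a fixed factor of the base metric differs by at most $C\,\Theta$, in $L^2$ on interior subdomains, from a metric having exactly the base geodesics. No bound on its derivatives is assumed. The linear rate and the exponent 2 are optimal.

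\smallskip\noindent
{\em Keywords}: Beltrami's theorem, geodesic equivalence, geometric--optical illusions, Poincar\'e model, rigidity estimate

\smallskip\noindent
{\em Abbreviations}: \GOI: geometric--optical illusion, \PM: Poincar\'e model
\end{abstract}

% ----------------------------------------------------------------------
\section{Introduction}

A line or a circle drawn across a pattern of other curves is often seen as bent. Such geometric--optical illusions (\GOI) depend on the pattern in a regular way, and a model for them should tell which patterns distort and which do not.

Ehm and Wackermann (2012) described the percept of a straight {\em target} as a shortest path in a metric that is stretched along the curves of the {\em context}. In a second paper (2016) they treated circular targets by replacing the Euclidean plane with the Poincar\'e model [\PM] of hyperbolic geometry. They supported this choice by a theorem of Khovanskii (1980), according to which a metric whose geodesics are circles or lines has constant curvature. Finally, they proposed to handle other targets in the same manner, as geodesics of a suitable {\em base geometry}.

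The Euclidean model has neutral contexts: equally directed parallel lines leave every segment unchanged. In the \PM\ they do not. Horizontal lines, for instance, amount to a linear stretch of the horizontal coordinate and turn half circles into half ellipses. Two questions arise. Can the distortion be removed, or at least made arbitrarily small, by a more intricate context? And does the conclusion of constant curvature survive if the geodesics agree with the circles of the \PM\ only approximately, which is all that observation could establish?

The exact versions of these questions belong to the classical theory of metrics with common geodesics. That theory works with derivatives of the metric. A context, however, may turn arbitrarily fast, so that no derivative is under control. Our main result is an estimate that needs no such control. It bounds the mean square angle between targets and percepts from below by the distance of the perturbed metric from the metrics that cause no illusion at all. For this measure of distortion, and for metrics within a fixed factor of the base metric, the answer to the first question is no and the answer to the second is yes.

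Section~2 fixes the setting, and Section~3 states the results. Section~4 shows that the main estimate is sharp and relates it to earlier work. The proofs of the theorems are given in the appendices.

% ----------------------------------------------------------------------
\section{Mathematical model}

\subsection{Preliminary remarks}

Metrics are written as fields of positive definite matrices, and $|\cdot|$, $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product. The base geometry is a smooth metric $M$ on a neighborhood of the closure of a bounded domain $\Omega\subset\real^n$, $n\ge2$. We assume that $\Omega$ is {\em convex}: any two points $p\ne x$ of $\Omega$ are joined within $\Omega$ by a unique geodesic, which depends smoothly on them. This arc is the target from $p$ to $x$. Its Euclidean unit tangent at $x$ is denoted $e(p,x)$.

The main example is the \PM, that is, the metric $H=\xi_2^{-2}I$ on the upper half plane $\hp$, with $\Omega$ a hyperbolic disc. The targets are then vertical segments and arcs of circles centered on the horizontal axis.

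\subsection{Context and the perturbed geometry}

Let $n=2$. A context is a $C^2$ vector field $v$ of $M$-length one, defined on a domain containing $\Omega$. For a strength $0<\alpha\le1$ it determines the metric
\begin{equation}\label{Ma}
M_\alpha=M+2\alpha\,(Mv)\otimes(Mv).
\end{equation}
For $M=H$ this is the metric $H_\alpha$ of Ehm and Wackermann (2016), who normalize $v$ in the Euclidean norm instead. Note that $M\le M_\alpha\le3M$.

More generally, and in any dimension, a {\em perturbed metric} is a $C^2$ metric $\tM$ on a domain containing $\Omega$ such that, for a given $\Lambda\ge1$,
\begin{equation}\label{Lam}
\Lambda^{-1}M\le\tM\le\Lambda M\quad\mbox{on }\Omega .
\end{equation}
A {\em percept} of a target is a shortest path for $\tM$ with the same endpoints.

\subsection{Tilt of the percept}

Let $u_p(x)$ be the $\tM$-distance from $p$ to $x$. This function is locally Lipschitz, hence differentiable almost everywhere. At a point $x\neq p$ of differentiability its $\tM$-gradient has $\tM$-length one, and every percept from $p$ to $x$ arrives with that tangent. The {\em tilt} $\theta(p,x)\in[0,\pi]$ is the Euclidean angle between this gradient and $e(p,x)$. Thus it is the angle at which percept and target meet in the drawing. The definition does not require percepts to be unique, or even to exist. We put
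\begin{equation}\label{Theta}
\Theta(\tM)=\left(\frac1{|\Omega|^2}\int_\Omega\int_\Omega\theta(p,x)^2\,dp\,dx\right)^{1/2}.
\end{equation}
A lower bound for $\Theta$ is also a lower bound for the largest tilt.

\subsection{Shape of the distortion}\label{shape}

For their experiment Ehm and Wackermann approximate the percept of a half circle $\tau$ by $\tau+\alpha\sigma$, where the {\em shape} $\sigma$ solves the geodesic equation of $H_\alpha$ linearized at $\alpha=0$. Let $t$ be hyperbolic arc length on $\tau$, and let $w(t)$ be the normal component of $\sigma$ in hyperbolic units. The normal part of the linearized equation is the inhomogeneous Jacobi equation
\begin{equation}\label{jac}
\ddot w-w=f_\tau ,
\end{equation}
with $f_\tau$ determined by $v$ and its first derivatives along $\tau$. Their choice of endpoints selects one solution of (\ref{jac}), and their area correction adds a multiple of $\cosh t$ to it. We shall allow any solution.

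% ----------------------------------------------------------------------
\section{Lower bounds for the distortion}

Two metrics are {\em geodesically equivalent} if they have the same unparameterized geodesics. A perturbed metric equivalent to $M$ bends no geodesic. The first theorem says that small tilt occurs only near such metrics.

\result{Theorem 1}{\em
Let $M$ and $\Omega\subset\real^n$ be as in Section~2.1, let $U$ be a domain with $\overline U\subset\Omega$, and let $\Lambda\ge1$. There is a constant $C=C(M,\Omega,U,\Lambda)$ with the following property. For every perturbed metric $\tM$ satisfying (\ref{Lam}) there is a smooth metric $M_*$ on $U$, geodesically equivalent to $M$, such that $C^{-1}M\le M_*\le CM$ and}
\begin{equation}\label{main}
\|\tM-M_*\|_{L^2(U)}\le C\,\Theta(\tM).
\end{equation}

If $M$ has constant curvature, so has $M_*$, by the theorem of Beltrami (1865). Hence a metric satisfying (\ref{Lam}) whose shortest paths have tilt $\Theta$ relative to straight lines, or to the circles of the \PM, is within $C\Theta$ of a metric of constant curvature in $L^2(U)$.

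For the metrics (\ref{Ma}) the theorem gives a dichotomy.

\result{Theorem 2}{\em
Let $n=2$, with $M$ and $\Omega$ as in Section~2.1. If $M$ is flat on $\Omega$, some context on $\Omega$ has $\Theta(M_\alpha)=0$ for all $\alpha$. Otherwise there is $c=c(M,\Omega)>0$ such that}
\[
\Theta(M_\alpha)\ge c\,\alpha\qquad\mbox{\em for every context and every }0<\alpha\le1 .
\]

In the \PM\ we can determine the dependence on the size of the region. We also obtain bounds for the first-order shape and for the displacement. Below, $|\nabla v|$ is the hyperbolic norm of the covariant derivative, and all distances are hyperbolic.

\result{Theorem 3}{\em
There is an absolute constant $c>0$ such that the following holds for contexts on $\hp$, discs $\Omega$ of radius $R\le1$, and $0<\alpha\le1$.
\begin{enumerate}
\item[(a)] Every context has $\Theta(H_\alpha)\ge c\,\alpha R^2$. Some context has all tilts in $\Omega$ at most $33\,\alpha R^2$.
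\item[(b)] Let $R=1$. Given any context, choose a solution $w$ of (\ref{jac}) on each geodesic meeting $\Omega$. Then $|w|+|\dot w|\ge c$ on one of these geodesics, at some point of $\Omega$.
\item[(c)] Let $R=1$, and let $|\nabla v|\le L$ on the concentric disc of radius 3. Then some percept in that disc has a point at distance at least $c\,\alpha/(1+L)$ from the complete geodesic containing its target.
\end{enumerate}}

The context in the second half of (a) consists of parallel lines in Poincar\'e's {\em disc} model centered at the center of $\Omega$. In the half plane it is a pencil of circles touching one another at the mirror image of that center.

% ----------------------------------------------------------------------
\section{Discussion}

\subsection{Problem of sharpness}

Let $M=I$, let $\Omega$ be the unit ball, and let $U$ be the concentric ball of radius $1/2$. The metrics $M_*$ with straight geodesics and fixed two-sided bounds are uniformly Lipschitz on $U$, by formula (\ref{flat}) in Appendix~B.

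Take a diffeomorphism $\Phi\ne\mathrm{id}$ of $\real^n$ that is the identity outside the unit ball. Let $\tM$ be the pullback of $I$ by $\Phi_\delta(x)=\delta\,\Phi(x/\delta)$. Condition (\ref{Lam}) holds uniformly in $\delta$, and the percepts are the preimages of segments. The tilt vanishes unless an endpoint lies in the ball of radius $\delta$, so $\Theta\le C\delta^{n/2}$. On that ball $M_*$ is constant up to $O(\delta)$, while $\tM$ is a rescaled copy of a fixed nonconstant field. Therefore
\[
\|\tM-M_*\|_{L^s(U)}\ge c\,\delta^{n/s}
\]
for small $\delta$ and all such $M_*$. The case $s=2$ shows that the right-hand side of (\ref{main}) cannot be replaced by $o(\Theta)$. The case $s>2$ shows that (\ref{main}) fails in every higher $L^s$ norm.

Now place a copy of $\Phi_\delta$ at each point of the lattice $3\delta\,\mathbb Z^n$. Every percept is within $4\delta$ of its target, yet $\|\tM-M_*\|_{L^2(U)}\ge c$. So the angles in Theorem~1 cannot be replaced by displacements.

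\subsection{Relation to earlier rigidity theorems}

Exact geodesic equivalence is well understood. It is governed by a linear system of finite type (Sinjukov, 1979; Eastwood \& Matveev, 2008), which we use below. Local normal forms are known in great generality (Bolsinov \& Matveev, 2015; Akpan \& Bolsinov, 2026). Beltrami's theorem has been extended to continuous metrics (Pogorelov, 1991) and to infinitesimal deformations (see Verpoort, 2009). That a curved base geometry has no {\em exactly} neutral context follows quickly from the linear system, and we do not claim it as new. We know of no earlier estimate for approximate equivalence that is free of bounds on the derivatives of the metric.

In form, (\ref{main}) follows the rigidity estimate of Friesecke, James, and M\"uller (2002) for maps whose gradients are almost rotations. Lamy, Lorent, and Peng (2022) extended that estimate to elliptic curves of $2\times2$ matrices. The order $R^2$ in Theorem~3 has a counterpart in the strain of small curved elastic bodies (Maor \& Shachar, 2019). In those problems a map is given from the outset. Here we assemble one from the distance functions of finitely many points.

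Two ideas in the proof are borrowed. One is to recognize geodesics by the closedness of a one-form, as in Hamel's (1903) work on Hilbert's fourth problem. The other is to apply a combination of minors to differences of translates (Tartar, 1979; \v Sver\'ak, 1993). The new steps are the construction of such a combination that is positive on differences of Riemannian metrics (Appendix~A), and the passage from there to the linear system with an error of first order in $\Theta$ (Appendices~B and~C).

\subsection{Conclusion and outlook}

The proposal of Ehm and Wackermann treats straight and curved targets alike, but its flat and curved instances differ in a way that no design of the context can remove:

{\em On a convex region with a non-flat base geometry, every context of strength $0<\alpha\le1$ tilts the targets, in root mean square, by at least a fixed multiple of $\alpha$.}

Some limits should be stated. The bounds concern the family of all targets in a region, not one prescribed target. The constants in the lower bounds have not been evaluated numerically, so we make no claim about thresholds of visibility. Our bound on the displacement, unlike that on the tilt, weakens as the context becomes finer. Finally, Theorem~1 compares the percepts with a given family of geodesics. Whether Khovanskii's theorem is stable when the approximating circles are not specified in advance is left open.

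% ----------------------------------------------------------------------
\section*{Appendix}

The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on the perturbed metric, the context, or $\alpha$, except through $\Lambda$. We write $\|\cdot\|_s$ for the $L^s$ norm and $D$ for the ordinary derivative.

\subsection*{A. A positive combination of minors}

Fix $\lambda\ge1$, and let $\K$ be the compact convex set of symmetric $n\times n$ matrices with $\lambda^{-1}I\le A\le\lambda I$. For a unit vector $e$ put
\[
P(A,e)=\frac{Ae}{\sqrt{\langle e,Ae\rangle}} .
\]
This is the differential of a function whose $A$-gradient has $A$-length one and direction $e$. Since $P$ is smooth, the difference $P(A,e)-P(A',e)$ and each of its derivatives in $e$ are $O(|A-A'|)$ for $A,A'\in\K$. Given unit vectors $X_1,\dots,X_m$, let $Z(A,A';X)$ be the $m\times n$ matrix with rows $P(A,X_j)-P(A',X_j)$.

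\step{1}{All directions in the plane} Let $n=2$, identify $\real^2$ with $\mathbb C$, and put $F_A(t)=\langle e^{it},Ae^{it}\rangle^{1/2}$. Then $P(A,e^{it})=(F_A+i\dot F_A)e^{it}$. Consider the $\pi$-periodic real function
\[
f=F_A-F_{A'}=\frac{\langle e^{it},(A-A')e^{it}\rangle}{F_A+F_{A'}}=\sum_{k\ \rm even}f_ke^{ikt},
\]
and put $a_k=(k^2-1)^2|f_k|^2$ for even $k\ge0$. The quotient shows that $\|f\|_2\ge c|A-A'|$ and $\|f\|_{C^3}\le C|A-A'|$. Hence
\begin{equation}\label{ak}
\sum_{k}a_k\ge c\,|A-A'|^2,\qquad a_k\le Ck^{-2}|A-A'|^2\quad(k\ge2).
\end{equation}
The function $z(t)=P(A,e^{it})-P(A',e^{it})=(f+i\dot f)e^{it}$ has the Fourier coefficients $z_l=(2-l)f_{l-1}$, for odd $l$. So for odd $l\ge1$,
\begin{align*}
a_{l-1}-a_{l+1}&=l^2\left(|z_l|^2-|z_{-l}|^2\right)\\
&=\frac{l^2}{2\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}\sin\big(l(t-s)\big)\,\det\big(z(s),z(t)\big)\,ds\,dt .
\end{align*}
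By (\ref{ak}) we may fix an even $N$, depending only on $\lambda$, so large that
\[
\sum_{0\le k<N,\ k\ \rm even}(a_k-a_N)\ \ge\ \Big(c-\frac CN\Big)|A-A'|^2\ \ge\ \frac c2\,|A-A'|^2 .
\]
Each $a_k-a_N$ is a sum of consecutive differences. The left-hand side therefore equals $\iint W(t-s)\det(z(s),z(t))\,ds\,dt$ for a fixed trigonometric polynomial $W$.

\step{2}{Finitely many directions, any dimension} The last integrand has $C^1$ norm $O(|A-A'|^2)$. A sufficiently fine Riemann sum is thus still at least $c|A-A'|^2$, simultaneously for all $A,A'\in\K$.

If $n>2$ and $e$ lies in a coordinate plane, the two components of $P(A,e)$ in that plane are given by the planar $P$ of the corresponding principal submatrix of $A$. Every entry of $A$ occurs in such a submatrix. We add the Riemann sums for all coordinate planes and multiply by a constant. This yields unit vectors $e_1,\dots,e_m$ and a linear combination $Q$ of $2\times2$ minors with $Q(Z(A,A';e))\ge2|A-A'|^2$.

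Append further unit vectors, not used by $Q$, so that no nonzero cubic form vanishes at all the $e_j$. This is an open condition. Moving each $e_j$ by at most $\delta$ changes $Z$ by $O(\delta|A-A'|)$. Hence for some small $\delta>0$,
\begin{equation}\label{Qpos}
Q\big(Z(A,A';X)\big)\ge|A-A'|^2\qquad\mbox{whenever all }|X_j-e_j|\le\delta .
\end{equation}

\step{3}{Integration} Let $A,A',X$ now be measurable fields of this kind on a ball. Let $\psi$ be a Lipschitz map into $\real^m$ with $D\psi=Z(A,A';X)+g$, and let $\chi$ be smooth with compact support in the ball. Then $D(\chi\psi)=\chi Z+Y$, where $Y=\chi g+\psi\otimes D\chi$. The minors of the gradient of a compactly supported map have integral zero. So (\ref{Qpos}) gives
\[
0=\int Q\big(D(\chi\psi)\big)\ \ge\ \|\chi(A-A')\|_2^2-C\|\chi(A-A')\|_2\|Y\|_2-C\|Y\|_2^2 .
\]
Thus $\|\chi(A-A')\|_2\le C\|Y\|_2$, and the same bound follows for $D(\chi\psi)$. We have proved the following.

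\result{Proposition 1}{\em
Given $n$ and $\lambda$, there are unit vectors $e_1,\dots,e_m$ and constants $\delta,C>0$ with two properties. No nonzero cubic form vanishes at all of $X_1,\dots,X_m$ if $|X_j-e_j|\le\delta$. And in the situation of Step~3,}
\begin{equation}\label{cacc}
\|\chi(A-A')\|_2+\|D(\chi\psi)\|_2\le C\big(\|\chi g\|_2+\|\,|D\chi|\,\psi\|_2\big).
\end{equation}

\subsection*{B. The linear equation of geodesic equivalence}

Let $\nabla$ be the Levi-Civita connection of $M$. For a metric $G$ and a symmetric contravariant tensor $S$ define, with summation over repeated indices,
\begin{gather*}
S(G)=\left(\frac{\det G}{\det M}\right)^{1/(n+1)}G^{-1},\\
(\D S)_a^{bc}=\nabla_aS^{bc}-\delta_a^b\mu^c-\delta_a^c\mu^b,\qquad\mu^c=\frac{\nabla_aS^{ac}}{n+1}.
\end{gather*}
The map $G\mapsto S(G)$ is a diffeomorphism of the positive definite matrices, inverted by $G^{-1}=\det(SM)\,S$. We use two known facts (Eastwood \& Matveev, 2008, Theorems~2.2, 2.3 and Eq.~(5.4)). First, $G$ is geodesically equivalent to $M$ if and only if $\D S(G)=0$. Second, for $M=I$ the solutions of $\D S=0$ on a domain are
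\begin{equation}\label{flat}
S(y)=A+b\otimes y+y\otimes b+\gamma\,y\otimes y ,
\end{equation}
with a constant symmetric matrix $A$, vector $b$, and scalar $\gamma$.

\step{1}{Difference of the connections} For a smooth metric $G$ let $T=\nabla^G-\nabla$. Put $\phi_a=T_{ab}^b/(n+1)$, and let $\mathring T_{ad}^b=T_{ad}^b-\delta_a^b\phi_d-\delta_d^b\phi_a$ be the trace-free part of $T$. We have $\pd_a\log(\det G/\det M)=2(n+1)\phi_a$ and $\nabla^GG^{-1}=0$. Hence $S=S(G)$ satisfies
\[
\nabla_aS^{bc}=-\mathring T_{ad}^bS^{dc}-\mathring T_{ad}^cS^{bd}-\delta_a^b\phi_dS^{dc}-\delta_a^c\phi_dS^{bd}.
\]
The last two terms drop out of $\D S$. So $\D S(G)$ is linear in $\mathring T$, with coefficients depending smoothly on the values of $G$ and $M$.

\step{2}{Recovering $\mathring T$ from curls} Let $X_1,\dots,X_m$ be smooth unit fields with $|X_j-e_j|\le\delta$ whose integral curves are geodesics of $M$, up to parameterization. The one-form $\eta_j=P(G,X_j)$ is $G$-dual to the $G$-unit field $Y=X_j/|X_j|_G$. For every vector $\xi$,
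\[
d\eta_j(Y,\xi)=G(\nabla^G_YY,\xi)-G(\nabla^G_\xi Y,Y)=G(\nabla^G_YY,\xi).
\]
Since $\nabla_YY$ is a multiple of $Y$, so is $\nabla^G_YY-\mathring T(Y,Y)$. Therefore
\begin{equation}\label{wedge}
X_j\wedge\mathring T(X_j,X_j)=|X_j|_G\ X_j\wedge G^{-1}d\eta_j(X_j,\cdot\,).
\end{equation}

At each point, the linear map taking a trace-free $\mathring T$ to the $m$ left-hand sides is injective. Indeed, if they all vanish, then $\xi\wedge\mathring T(\xi,\xi)$ vanishes identically by Proposition~1. This means $\xi^a\mathring T^b(\xi,\xi)=\xi^b\mathring T^a(\xi,\xi)$ for all $a,b$. By divisibility, $\mathring T(\xi,\xi)=\ell(\xi)\,\xi$ with $\ell$ linear, and the vanishing trace forces $\ell=0$.

An injective linear map $J$ has the left inverse $(J^*J)^{-1}J^*$, which is smooth in $J$. Thus (\ref{wedge}) expresses $\mathring T$, and hence $\D S(G)$, linearly in the $d\eta_j$.

\step{3}{Coercivity} Let $\D_0$ be the operator $\D$ with $\pd$ in place of $\nabla$. Write $\equiv$ for equality up to constant linear combinations of derivatives of $\D_0S$ of the appropriate order. Then $\pd_aS^{bc}\equiv\delta_a^b\mu^c+\delta_a^c\mu^b$. The symmetry of $\pd_d\pd_aS^{bc}$ in $a,d$, contracted over $a=b$, gives
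\[
\pd_d\mu^c\equiv\delta_d^c\,\nu,\qquad\mbox{where }\nu=\pd_b\mu^b/n .
\]
Differentiating again gives $\delta_d^c\pd_a\nu\equiv\delta_a^c\pd_d\nu$, so $D\nu\equiv0$. Consequently all third derivatives of $S$ are constant linear combinations of second derivatives of $\D_0S$. In particular $\D$ has injective symbol. So $\D^*\D$ is elliptic, and weak solutions of $\D S=0$ are smooth.

Let $U'$ be a smooth domain with closure in $\Omega$, let $1<q<\infty$, and let $W^{-k,q}$ be the dual of $W_0^{k,q/(q-1)}(U')$. The inequality of Ne\v cas (1966; see also Amrouche \& Girault, 1994) states that for integers $k\ge0$,
\[
\|f\|_{W^{-k,q}}\le C\big(\|Df\|_{W^{-k-1,q}}+\|f\|_{W^{-k-1,q}}\big).
\]
We apply it with $k=0,1,2$. As $\D-\D_0$ has order zero, we obtain
\[
\|S\|_q\le C\big(\|D^3S\|_{W^{-3,q}}+\|S\|_{W^{-1,q}}\big)\le C\big(\|\D S\|_{W^{-1,q}}+\|S\|_{W^{-1,q}}\big).
\]
The embedding $L^q\subset W^{-1,q}$ is compact. By Peetre's lemma, $\D:L^q\to W^{-1,q}$ has finite-dimensional kernel and closed range. Steps 1 to 3 give the following.

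\result{Proposition 2}{\em
(a) In the situation of Step~2, each component of $\D S(G)$ has the form
\[
\sum_{j,a,b}k_j^{ab}\,(\pd_a\eta_{j,b}-\pd_b\eta_{j,a}),
\]
where the $k_j^{ab}$ are smooth functions of the values of $M,G,X_1,\dots,X_m$.

(b) The kernel $\N$ of $\D$ in $L^q(U')$ is finite-dimensional and consists of smooth tensors. For every $S\in L^q(U')$ there is $S_*\in\N$ with $\|S-S_*\|_q\le C\|\D S\|_{W^{-1,q}}$.}

\subsection*{C. Proof of Theorem 1}

Choose smooth domains with $U\Subset U''\Subset U'\Subset\Omega$, and choose $\lambda$ so that (\ref{Lam}) implies $\tM(x)\in\K$ on $\Omega$. Write $\Theta=\Theta(\tM)$. We may assume that $\Theta<\eps_0$ for a small constant $\eps_0$, since otherwise $M_*=M$ satisfies (\ref{main}).

\step{1}{Choice of sources} Fix $x_0\in\Omega$ and a neighborhood of $x_0$. Following the geodesics from $x_0$ in the directions $-e_j$ for a short time, we reach points $p_j^0$ with $e(p_j^0,x_0)=e_j$. By continuity there are closed balls $B_j$ about $p_j^0$ and a closed ball $B$ about $x_0$, disjoint from the $B_j$, such that
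\[
|e(p,x)-e_j|\le\delta\qquad(p\in B_j,\ x\in B).
\]
We may also require that the targets from $B_j$ to $B$ stay in the given neighborhood. These balls do not depend on $\tM$.

By (\ref{Theta}) and averaging over $B_j$, there is $p_j\in B_j$ with $\|\theta(p_j,\cdot)\|_2\le C\Theta$. Put $X_j=e(p_j,\cdot)$ and $u_j=u_{p_j}$. The fields $X_j$ are smooth on $B$, with bounds independent of the choice of $p_j$, and their integral curves are geodesics of $M$. By the definition of the tilt,
\begin{equation}\label{du}
Du_j=P(\tM,X_j)+E_j,\qquad\|E_j\|_{L^2(B)}\le C\Theta .
\end{equation}

\step{2}{Translation and smoothing} Let $4r$ be the radius of $B$, and let $B'$ be the concentric open ball of radius $r$. Take a cutoff $\chi$ equal to 1 on $B'$ and supported in the concentric ball of radius $2r$. For $|h|\le r$ we apply (\ref{cacc}) with
\[
\psi_j(x)=u_j(x+h)-u_j(x),\qquad A(x)=\tM(x+h),\qquad A'(x)=\tM(x).
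\]
Here $|\psi|\le C|h|$. Also $\|\chi g\|_2\le C(|h|+\Theta)$, by (\ref{du}) and $|X_j(x+h)-X_j(x)|\le C|h|$. Thus
\[
\|\tM(\cdot+h)-\tM\|_{L^2(B')}\le C(|h|+\Theta).
\]
Let $\Theta<\eps<\eps_0\le r$, and let $G$ be the convolution of $\tM$ with a standard mollifier of radius $\eps$. It takes values in $\K$, by convexity. The gradient of the mollifier has integral zero and $L^1$ norm $C/\eps$. So the last estimate yields
\begin{equation}\label{moll}
\|G-\tM\|_{L^2(B')}\le C\eps,\qquad\|DG\|_{L^2(B')}\le C .
\end{equation}

\step{3}{The linear equation holds approximately} Put $\eta_j=P(G,X_j)$. By (\ref{du}) and (\ref{moll}), $\|\eta_j-Du_j\|_{L^2(B')}\le C\eps$. The curl of $Du_j$ vanishes in the sense of distributions, so in Proposition~2(a) we may replace $\eta_j$ by $\eta_j-Du_j$. The coefficients there satisfy $|k|\le C$ and $|Dk|\le C(1+|DG|)$. For a test function $\varphi$ on $B'$, integration by parts and (\ref{moll}) give
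\[
\left|\int\varphi\,\D S(G)\right|\le C\eps\sum_{j,a,b}\|D(\varphi k_j^{ab})\|_2\le C\eps\,\big(\|D\varphi\|_2+\|\varphi\|_\infty\big).
\]
The same bound holds for $S(\tM)$, because $\|S(\tM)-S(G)\|_{L^2(B')}\le C\eps$ and $\D$ is a linear operator of first order.

By Sobolev's inequality the last bracket is at most $C\|\varphi\|_{W^{1,n+1}}$. We cover $\overline{U'}$ by finitely many balls $B'$, use a partition of unity, and let $\eps$ decrease to $\Theta$. With $q=(n+1)/n$ the result is
\[
\|\D S(\tM)\|_{W^{-1,q}(U')}\le C\Theta .
\]

\step{4}{Construction of $M_*$} Proposition~2(b) provides $S_*\in\N$ with $\|S(\tM)-S_*\|_{L^1(U')}\le C\Theta$. Thus $S_*$ is bounded in the finite-dimensional space $\N$, and so in $C^1$ on a neighborhood of $\overline{U''}$. We have $S(\tM)\ge c_0I$ for a constant $c_0>0$. Averaging over a ball of small radius $s$ about $x\in U''$ gives
\[
S_*(x)\ge(c_0-Cs-Cs^{-n}\Theta)\,I .
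\]
Choosing first $s$ and then $\eps_0$ small, we get $S_*\ge c_0I/2$ on $U''$. Define $M_*$ there by $S(M_*)=S_*$. This metric is smooth, geodesically equivalent to $M$, and bounded above and below by constant multiples of $M$. Moreover,
\begin{equation}\label{L1}
\|\tM-M_*\|_{L^1(U'')}\le C\Theta .
\end{equation}

\step{5}{From $L^1$ to $L^2$} Enlarge $\lambda$ so that $\K$ contains the values of $M_*$ as well. Repeat Step~1 for a point $x_0\in\overline U$ and the neighborhood $U''$. For $x\in B$ let $u_j^*(x)$ be the $M_*$-length of the target from $p_j$ to $x$. These targets are geodesics of $M_*$, so the first variation formula gives $Du_j^*=P(M_*,X_j)$.

Let $\psi_j$ be $u_j-u_j^*$ minus its mean over $B$. Then $D\psi=Z(\tM,M_*;X)+E$. By (\ref{du}), (\ref{L1}), and Poincar\'e's inequality, $\|\psi\|_{L^1(B)}\le C\Theta$.

Take a cutoff $0\le\zeta\le1$ supported inside $B$ and equal to 1 near $x_0$. Put $\chi=\zeta^{n+1}$ and
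\[
\Gamma=\|\chi(\tM-M_*)\|_2+\|D(\chi\psi)\|_2 .
\]
By (\ref{cacc}), $\Gamma\le C(\Theta+\|\zeta^n\psi\|_2)$. The inequalities of H\"older and Sobolev give
\[
\|\zeta^n\psi\|_2\le\|\chi\psi\|_{2n/(n-1)}^{n/(n+1)}\,\|\psi\|_1^{1/(n+1)}\le C\,\Gamma^{n/(n+1)}\,\Theta^{1/(n+1)} .
\]
Since $\Gamma$ is finite, Young's inequality yields $\Gamma\le C\Theta$. Finitely many of the resulting neighborhoods cover $\overline U$, and (\ref{main}) follows. \hfill$\Box$

\subsection*{D. Lower bounds for contexts}

Put $\beta=2\alpha/(1+2\alpha)\ge2\alpha/3$. From (\ref{Ma}),
\begin{equation}\label{inv}
M_\alpha^{-1}=M^{-1}-\beta\,v\otimes v,\qquad\det M_\alpha=(1+2\alpha)\det M .
\end{equation}

\medskip\noindent{\em Proof of Theorem 2.}
If $M$ is flat on the convex domain $\Omega$, its developing map is an isometry onto a convex plane domain. A parallel field $v$ makes $M_\alpha$ constant in these coordinates, so that $\Theta=0$.

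Otherwise let $U\Subset\Omega$ be a small disc on which the curvature does not vanish. By (\ref{inv}), $S(M_\alpha)=(1+2\alpha)^{1/3}(M^{-1}-\beta\,v\otimes v)$. Both $M^{-1}$ and $S(M_*)$ solve $\D S=0$. Theorem~1 therefore gives a bounded solution $\Sigma$ on $U$ with
\[
\|v\otimes v-\Sigma\|_{L^2(U)}\le C\,\Theta(M_\alpha)/\alpha .
\]
Suppose that $\Theta/\alpha\to0$ along some sequence of contexts and strengths. By finite-dimensionality, a subsequence of the tensors $v\otimes v$ converges in $L^2(U)$ to a smooth solution $\Sigma$. This limit has rank one and $M_{bc}\Sigma^{bc}=1$ everywhere. Contracting $\D\Sigma=0$ with $M_{bc}$ gives $\mu=0$, and hence $\nabla\Sigma=0$. The range of $\Sigma$ is then a parallel line field. So $M$ is flat on $U$, a contradiction. \hfill$\Box$

\medskip\noindent{\em Proof of the lower bound in Theorem 3(a).}
Pass to Klein's model centered at the center of $\Omega$, and rescale so that $\Omega$ becomes the unit disc. The targets become straight. Angles and the normalized area measure on $\Omega$ change by factors bounded independently of $R\le1$. With $\rho=\tanh R$ and $\omega=1-\rho^2|y|^2$, the metric $\rho^{-2}H$ becomes
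\[
K=\omega^{-1}I+\rho^2\omega^{-2}\,y\otimes y,\qquad K^{-1}=\omega\,(I-\rho^2y\otimes y),\qquad\det K=\omega^{-3}.
\]

We apply Theorem~1 with base metric $I$, with $U=\{|y|<1/2\}$, and with $\tM=\rho^{-2}H_\alpha$. Here $\Lambda$, and hence $C$, is absolute. Let $V$ be the context normalized to $K$-length one. By (\ref{inv}),
\[
S(\tM)=(1+2\alpha)^{1/3}\left(I-\rho^2y\otimes y-\beta\,\omega^{-1}V\otimes V\right).
\]
Since $I-\rho^2y\otimes y$ has the form (\ref{flat}), there is a tensor $\Sigma$ of that form with
\[
\Delta:=\|\omega^{-1}V\otimes V-\Sigma\|_{L^2(U)}\le C\,\Theta(H_\alpha)/\alpha .
\]
It remains to show $\Delta\ge c\rho^2$, for which we may assume that $\Delta$ is below a small absolute constant.

Contract $\Sigma-\omega^{-1}V\otimes V$ with $\omega^2K=\omega I+\rho^2y\otimes y$. The terms of degree three and four cancel, leaving the polynomial
\[
(\tr A-1)+2\langle b,y\rangle+(\gamma+\rho^2-\rho^2\tr A)\,|y|^2+\rho^2\langle y,Ay\rangle .
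\]
Its norm is $O(\Delta)$, and so are its coefficients. Writing $A^\circ$ for the trace-free part of $A$, we conclude that
\[
|\tr A-1|\le C\Delta,\qquad\rho^2|A^\circ|\le C\Delta .
\]
Next, $\det(V\otimes V)=0$ implies $\|\det\Sigma\|_{L^1(U)}\le C\Delta$. The polynomial $\det\Sigma$ has bounded degree and constant term $\det A$, so $|\det A|\le C\Delta$. In the Frobenius norm, therefore,
\[
|A^\circ|^2=\tfrac12(\tr A)^2-2\det A\ge\tfrac14 .
\]
Hence $\Delta\ge c\rho^2\ge cR^2$. \hfill$\Box$

\subsection*{E. Upper bound, shape, and displacement in the Poincar\'e model}

All lengths in this appendix are hyperbolic. Percepts exist because $H_\alpha$ is complete.

\step{1}{Upper bound} A percept joining $p,x\in\Omega$ has length at most $\sqrt3\,d(p,x)$. It therefore stays in the concentric disc of radius $3R$. Suppose that $|\nabla v|\le L$ there. Then $|\nabla H_\alpha|\le4\alpha L$, and Koszul's formula bounds the difference of the two connections by $6\alpha L$. So the hyperbolic geodesic curvature $\kappa$ of the percept satisfies $|\kappa|\le6\alpha L$.

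Along the percept let $r$ be the distance from $p$, and let $\vartheta$ be the signed angle from the radial direction to the tangent. Then $\vartheta\to0$ at $p$, and
\[
\dot\vartheta=\kappa-\coth r\,\sin\vartheta .
\]
The unsigned angle thus grows at a rate of at most $|\kappa|$. Since $H$ is conformal, its final value is the tilt, whence
\begin{equation}\label{upper}
\theta(p,x)\le11\,\alpha L\,d(p,x).
\end{equation}
In the disc model centered at the center of $\Omega$, with coordinate $z$, the unit field tangent to a family of parallel lines has $|\nabla v|=|z|$. On the disc of radius $3R$ this is at most $3R/2$. With $d(p,x)\le2R$, inequality (\ref{upper}) completes the proof of Theorem~3(a).

\step{2}{The shape} Fix the context, and let $p=\tau(t_0)$ and $x=\tau(t_1)$ lie in $\Omega$. Parameterize the percepts on $[t_0,t_1]$. By (\ref{upper}) and the convergence of their lengths, their terminal velocities tend to $\dot\tau(t_1)$ as $\alpha\to0$. The geodesic flow is $C^1$ jointly in $\alpha$ and the initial data, and $H$ has no conjugate points. By the implicit function theorem, the percept is therefore unique for small $\alpha$ and is differentiable in $\alpha$. It follows that
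\[
\theta(p,x)/\alpha\to|\dot w_0(t_1)|,
\]
where $w_0$ is the solution of (\ref{jac}) vanishing at $t_0$ and $t_1$.

Let $w$ be the chosen solution on $\tau$, and put $\ell=t_1-t_0$. The difference $w-w_0$ solves the homogeneous equation and has the boundary values of $w$. Solving it gives
\[
\dot w_0(t_1)=\dot w(t_1)-w(t_1)\tanh\frac\ell2-\frac{w(t_1)-w(t_0)}{\sinh\ell}.
\]
If $|w|+|\dot w|\le\eps$ in $\Omega$ on all geodesics, then $|\dot w_0(t_1)|\le3\eps$ for all $p,x$. By (\ref{upper}) and dominated convergence, $\limsup_{\alpha\to0}\Theta(H_\alpha)/\alpha\le3\eps$. Part (a) now bounds $\eps$ from below, which proves Theorem~3(b).

\step{3}{The displacement} By part (a), some percept has tilt at least $c_1\alpha$, with an absolute constant $0<c_1\le1$. As $\vartheta$ is continuous, we may shorten this percept until its terminal angle is exactly $c_1\alpha$. Consider the complete geodesic through its endpoints. Let $y$ be the hyperbolic sine of the signed distance from that geodesic, and let $y_*$ be the maximum of $|y|$ on the percept. We may assume $y_*\le1$.

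On $\hp$ one has $\nabla^2y=yH$ and $|\nabla y|^2=1+y^2$. Along the percept, therefore, $|\ddot y|\le y_*+C\alpha L$. The function $y$ vanishes at both ends, and $|\dot y|=\sin(c_1\alpha)$ at the terminal one. From the last zero of $\dot y$ onward $y$ is monotone, and integrating $\dot y\ddot y$ over this interval gives
\[
\sin^2(c_1\alpha)\le2y_*\,(y_*+C\alpha L).
\]
Hence $y_*\ge c\,\alpha/(1+L)$, which proves Theorem~3(c). \hfill$\Box$

% ----------------------------------------------------------------------
\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Akpan, D., \& Bolsinov, A. (2026). Beltrami problem in dimension two: local normal forms. arXiv:2606.10751.
\item Amrouche, C., \& Girault, V. (1994). Decomposition of vector spaces and application to the Stokes problem in arbitrary dimension. {\it Czechoslovak Mathematical Journal, 44}, 109--140.
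\item Beltrami, E. (1865). Risoluzione del problema: riportare i punti di una superficie sopra un piano in modo che le linee geodetiche vengano rappresentate da linee rette. {\it Annali di Matematica Pura ed Applicata, 7}, 185--204.
\item Bolsinov, A.~V., \& Matveev, V.~S. (2015). Local normal forms for geodesically equivalent pseudo-Riemannian metrics. {\it Transactions of the American Mathematical Society, 367}, 6719--6749.
\item Eastwood, M., \& Matveev, V.~S. (2008). Metric connections in projective differential geometry. arXiv:0806.3998.
\item Ehm, W., \& Wackermann, J. (2012). Modeling geometric--optical illusions: A variational approach. {\it Journal of Mathematical Psychology, 56}, 404--416.
\item Ehm, W., \& Wackermann, J. (2016). Geometric--optical illusions and Riemannian geometry. {\it Journal of Mathematical Psychology, 71}, 28--38. arXiv:1610.02227.
\item Friesecke, G., James, R.~D., \& M\"uller, S. (2002). A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. {\it Communications on Pure and Applied Mathematics, 55}, 1461--1506.
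\item Hamel, G. (1903). \"Uber die Geometrieen, in denen die Geraden die K\"urzesten sind. {\it Mathematische Annalen, 57}, 231--264.
\item Khovanskii, A.~G. (1980). Rectification of circles. {\it Sibirskii Matematicheskii Zhurnal, 21}, 221--226.
\item Lamy, X., Lorent, A., \& Peng, G. (2022). Quantitative rigidity of differential inclusions in two dimensions. arXiv:2208.08526.
\item Maor, C., \& Shachar, A. (2019). On the role of curvature in the elastic energy of non-Euclidean thin bodies. {\it Journal of Elasticity, 134}, 149--173.
\item Ne\v cas, J. (1966). Sur les normes \'equivalentes dans $W_p^{(k)}(\Omega)$ et sur la coercitivit\'e des formes formellement positives. In {\it \'Equations aux d\'eriv\'ees partielles} (pp.~102--128). Montr\'eal: Presses de l'Universit\'e de Montr\'eal.
\item Pogorelov, A.~V. (1991). On a theorem of Beltrami. {\it Doklady Akademii Nauk SSSR, 316}, 297--299.
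\item Sinjukov, N.~S. (1979). {\it Geodesic mappings of Riemannian spaces} (in Russian). Moscow: Nauka.
\item \v Sver\'ak, V. (1993). On Tartar's conjecture. {\it Annales de l'Institut Henri Poincar\'e, Analyse non lin\'eaire, 10}, 405--412.
\item Tartar, L. (1979). Compensated compactness and applications to partial differential equations. In {\it Nonlinear analysis and mechanics: Heriot--Watt Symposium IV} (pp.~136--212). London: Pitman.
\item Verpoort, S. (2009). Some modifications of the theorem of Beltrami. arXiv:0912.4064.
\end{list}

\end{document}
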